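# Root-n estimation in mixtures of non-parallel nonparametric regressions with unspecified errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Xiang and Yao (2018) showed that the mixing proportions and variances in a mixture of smooth regression curves can be estimated at the parametric rate when the errors are normal. This article removes the normality assumption. Each of a known number of components may have its own unknown error distribution, provided the errors are centered, independent of the covariate, and have sufficiently many finite moments. The covariate density is bounded above and away from zero on $[0,1]^d$, and the regression functions are Hölder smooth of known order $s$. They may cross, but must satisfy a non-parallelism condition. For two components this says that their difference is not constant, which is necessary for identifiability. At every fixed distribution of this kind, our estimator of the proportions is root-$n$ consistent and asymptotically normal, for all $s>0$ and all $d$. The same holds jointly with the variances if $s>d/4$. If $s<d/4$, no estimator of the variances is root-$n$ consistent throughout the model.

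**Keywords** Conditional moments · Higher-order orthogonality · Identifiability · Mixture of regression models · Semiparametric mixture models

## 1 Introduction

Mixtures of regressions describe populations in which the response follows one of several unobserved regimes (Goldfeld and Quandt 1973). Huang et al. (2013) let every parameter of a normal mixture vary smoothly with a covariate. Xiang and Yao (2018) kept the regression functions nonparametric and took the proportions and variances to be constant. Their Theorem 1 gives a root-$n$ normal limit for a backfitting estimator of these constants. It assumes normal errors, a univariate covariate with a smooth density, twice continuously differentiable curves, and a nonsingular information matrix at every covariate value. The last condition fails wherever two curves with equal error variances meet.

Several authors have relaxed normality. Hunter and Young (2012) and Ma et al. (2021) allowed unspecified errors in mixtures of linear regressions. For nonparametric curves, Skhosana and Yao (2026) used contaminated normal errors, and Butucea et al. (2017) obtained nonparametric rates under symmetric errors. Aragam and Yang (2023) proved uniform consistency for error densities that are normal convolutions. The closest work is Kitamura and Laage (2018). They identified mixtures with unspecified errors through the variation of conditional transforms with the covariate, using non-parallel curves, and gave an estimator with a polynomial nonparametric rate. We know of no earlier root-$n$ result when both the curves and the component error distributions are nonparametric.

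In this article, we prove such a result for any known number of components. The errors must be independent of the covariate and have a specified finite number of moments. They need not be symmetric, share a distribution, or have densities. The covariate may have any dimension $d$, with a density bounded above and away from zero. The curves are $s$-Hölder, and no condition is placed on an information matrix. We obtain a root-$n$ normal limit for the proportions for every $s>0$, and jointly for the variances when $s>d/4$. The exponent $d/4$ cannot be lowered. The price of dropping normality is a non-parallelism condition, which the normal model does not need. Our limits are pointwise in the underlying distribution, and we do not claim efficiency.

The main tool is an identification result showing that finitely many conditional moments determine the proportions and the low-order error cumulants, with a Lipschitz bound. We then improve an initial estimate repeatedly, gaining one power of its error at each step. Projecting out higher derivatives with respect to a nuisance parameter is an idea of Waterman and Lindsay (1996), Mackey et al. (2018) and Bonhomme et al. (2024). Here those derivatives depend on the unknown error distributions, so the error cumulants must be improved along the way. For the variances we also use the double cross-fitting idea of Newey and Robins (2018).

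Section 2 presents the model, the estimator and its asymptotic properties. Section 3 gives examples, and Sect. 4 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Estimation procedure and asymptotic properties

### 2.1 The model and its identifiability

We observe $n$ independent copies of $(X,Y)$, where

$$Y=m_Z(X)+\varepsilon_Z,\qquad P(Z=j)=\pi_j>0,\quad j=1,\dots,k. \tag{1}$$

Here $k\ge2$, and $X\in[0,1]^d$, $Z$ and $(\varepsilon_1,\dots,\varepsilon_k)$ are independent. The error $\varepsilon_j$ has mean zero, variance $\sigma_j^2$ and an unknown distribution. Write $m=(m_1,\dots,m_k)$.

For a finite set $F\subset\mathbb R$, let

$$H_F=\{u\in\mathbb R^k: u_i-u_j\in F\text{ for some }i\ne j\}.$$

Call a set *thin* if it lies in some $H_F$. Our non-parallelism condition, (C4) in the Appendix, is that the range of $m$ is not thin. For continuous curves and $k=2$, it says exactly that $m_1-m_2$ is not constant. For general $k$, it holds if the curves have distinct gradients at a single interior point. For real-analytic curves, it holds exactly when no two differ by a constant.

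**Proposition 1**

(i) *Suppose that (C1) and (C4) hold and $m$ is continuous. Among $k$-component models (1) whose errors have finite moments of order $k(2k-1)+2$, the pairs $(\pi_j,\sigma_j^2)$ are identifiable up to relabeling.*

(ii) *If $m_i-m_j$ is constant for some $i\ne j$, the proportions are not identifiable.*

### 2.2 Estimation procedure and asymptotic properties

Set

$$J=\max\Big\{2,\Big\lfloor\frac d{2s}\Big\rfloor+1\Big\},\qquad \kappa=\binom{k(J+1)}2,\qquad r_L=J+(J+1-L)\kappa\quad(0\le L\le J+1),$$

and $\bar r=r_0+\kappa$. Note that $J=2$ exactly when $s>d/4$. Let $\rho=n^{-\alpha}$, where

$$\frac1{2J+2}<\alpha<\min\Big\{\frac s{2s+d},\frac1{2J}\Big\}. \tag{2}$$

Such an $\alpha$ exists because $J>d/(2s)$.

For a formal power series $f(t)$, let $[f]_r$ be the vector of its coefficients of orders $0,\dots,r$. Define $\theta_j(t)=\sum_{l=0}^{\bar r}\theta_{jl}t^l$, where $\theta_{j0}=\log\pi_j$ and, for $l\ge1$, $l!\,\theta_{jl}$ is the $l$th cumulant of $\varepsilon_j$. Thus $\theta_{j1}=0$ and $\theta_{j2}=\sigma_j^2/2$. Every candidate value $\theta'$ below also has $\theta'_{j1}=0$. Write $\|\theta\|_r=\max_{j,\,l\le r}|\theta_{jl}|$. For $r\le\bar r$,

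$$\mu_r(x):=E\{[e^{tY}]_r\mid X=x\}=M_r(m(x),\theta),\qquad M_r(u,\theta)=\Big[\sum_{j=1}^ke^{\theta_j(t)+tu_j}\Big]_r .$$

Given a pair $(L,r)$, put $D_{jl}(u,\theta)=[t^le^{\theta_j(t)+tu_j}]_r$. Let $B_{L,r}$ have the columns $D_{jl}$ with $1\le l\le L$. Let $A_{L,r}$ have those with $l=0$ or $L<l\le r$. With $+$ denoting the Moore–Penrose inverse, define

$$V_{L,r}=(I-B_{L,r}B_{L,r}^+)A_{L,r}.$$

The columns of $B_{L,r}$ are the first $L$ derivatives of $M_r$ in each $u_j$. The columns of $V_{L,r}$ are orthogonal to them.

Split the data into subsamples $\mathcal D_0,\dots,\mathcal D_J$ of size $\lfloor n/\log n\rfloor$ and a remainder $\mathcal D$. All selections below are made measurably. If a step is undefined, the estimator takes an arbitrary value. This will have probability tending to zero.

#### 2.2.1 Initial estimator

A *local fit* in a cube is the least squares regression of $[e^{tY}]_{\bar r}$ on the monomials of degree less than $s$, computed from $T$ observations in that cube. The cube is first rescaled to unit size. The fit is set to zero if the averaged Gram matrix has an eigenvalue below $1/\log n$.

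**Step A: conditional moments.** Partition $[0,1]^d$ into cubes of side $1/\lceil n^{1/(2s+d)}\rceil$. In each cube, form $\lceil\log^2n\rceil$ local fits from successive disjoint groups of $\lceil n^{2s/(2s+d)}/\log^4n\rceil$ observations of $\mathcal D_0$. Let $\hat\mu_{\bar r}(x)$ be their coordinatewise median.

**Step B: global parameters.** Put

$$\Phi(\theta';\mu)=\sup_x\min_{u\in\mathbb R^k}|\mu(x)-M_{\bar r}(u,\theta')|.$$

Let $\tilde\theta$ minimize $\|\theta'\|_{\bar r}$ subject to $\Phi(\theta';\hat\mu_{\bar r})\le\rho/\log n$.

**Step C: regression functions.** Put $i$ and $j$ in the same class if $\max_{l\le r_1}|\tilde\theta_{il}-\tilde\theta_{jl}|\le\rho$. Let $\operatorname{sort}(u)$ arrange the coordinates of $u$ increasingly within each class. Choose $\tilde m(x)$ in

$$\mathcal S(x)=\{\operatorname{sort}(u):|\hat\mu_{r_0}(x)-M_{r_0}(u,\tilde\theta)|\le\rho\},$$

where $\hat\mu_{r_0}$ consists of the coordinates of $\hat\mu_{\bar r}$ up to order $r_0$. Let $\hat{\mathcal X}$ be the set of $x$ for which $\mathcal S(x)$ is nonempty with diameter at most $\rho\log n$, and the least singular value of $B_{J,r_J}(\tilde m(x),\tilde\theta)$ is at least $1/\log n$.

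#### 2.2.2 Multi-step estimation of the proportions

Take a pair $(L,r)$, a current value $\theta'$, and a subsample with empirical mean $\mathbb P_N$. A tilde on $M,A,B,D$ or $V$ denotes evaluation at $(\tilde m(x),\theta')$, and $\tilde V$ is set to zero outside $\hat{\mathcal X}$. Define

$$\hat G=\mathbb P_N\tilde V^T\tilde V,\qquad \hat\Delta=\hat G^\dagger\,\mathbb P_N\tilde V(X)^T\{[e^{tY}]_r-\tilde M(X)\}. \tag{3}$$

Here $\hat G^\dagger$ inverts the eigenvalues of $\hat G$ above $1/\log n$ and sets the others to zero. The coordinates of $\hat\Delta$ are indexed by $(j,l)$, like the columns of $A_{L,r}$.

Start with $\theta^{(1)}=\tilde\theta$. For $L=1,\dots,J$, compute (3) with $r=r_L$ and $\theta'=\theta^{(L)}$. Use $\mathcal D_L$ if $L<J$, and $\mathcal D$ if $L=J$. Obtain $\theta^{(L+1)}$ by adding $\hat\Delta_{jl}$ to $\theta^{(L)}_{jl}$ for $l=0$ and for $L<l\le r_{L+1}$. Finally, set

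$$\hat\pi_j=\exp(\theta^{(J+1)}_{j0})\Big/\sum_i\exp(\theta^{(J+1)}_{i0}).$$

#### 2.2.3 Estimation of the variances

Suppose $s>d/4$, and fix $0<\delta<\min\{1/2,\,1-d/(4s)\}$. Partition $[0,1]^d$ into cubes of side $h=1/\lceil n^{(1-\delta)/d}\rceil$. In each cube, compute two local fits from successive disjoint groups of $T=\lceil n^\delta/\log^2n\rceil$ observations of $\mathcal D_J$. Denote their coordinates up to order $r_2$ by $\hat\mu^{(1)}$ and $\hat\mu^{(2)}$.

Take $(L,r)=(1,r_2)$ and $\theta'=\theta^{(2)}$. On $\hat{\mathcal X}$, define

$$\xi=\tilde B^+\{[e^{tY}]_r-\tilde M\},\qquad \xi^{(b)}=\tilde B^+\{\hat\mu^{(b)}-\tilde M\},\qquad Q_j=\xi_j(\xi_j^{(1)}+\xi_j^{(2)})-\xi_j^{(1)}\xi_j^{(2)}.$$

Compute (3) on $\mathcal D$, after subtracting $\frac12\sum_j\tilde D_{j2}Q_j$ from the term in braces. Set $\hat\sigma_j^2=2(\theta^{(2)}_{j2}+\hat\Delta_{j2})$.

#### 2.2.4 Asymptotic properties

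The true classes are defined by $\theta_{il}=\theta_{jl}$ for all $l\le r_1$. Let $m^*=\operatorname{sort}(m)$, with sorting in these classes. Then $\mu_r(x)=M_r(m^*(x),\theta)$ for $r\le r_1$. Let $\mathcal X_0$ be the set of $x$ such that

(a) every solution $u$ of $M_{r_0}(u,\theta)=\mu_{r_0}(x)$ has $\operatorname{sort}(u)=m^*(x)$;

(b) $B_{J,r_J}(m^*(x),\theta)$ has full column rank.

We show in the Appendix that $P(X\in\mathcal X_0)>0$. For a pair $(L,r)$, put

$$V(x)=1_{\mathcal X_0}(x)V_{L,r}(m^*(x),\theta),\qquad G=E\{V(X)^TV(X)\},$$

$$\zeta=[e^{tY}]_r-\mu_r(X),\qquad \psi^{L,r}=G^+V(X)^T\zeta .$$

Let $\pi=(\pi_1,\dots,\pi_{k-1})^T$, and define $\varphi_\pi$ and $\varphi_\sigma$ by

$$\varphi_{\pi,j}=\pi_j\Big(\psi^{J,r_J}_{j0}-\sum_{i=1}^k\pi_i\psi^{J,r_J}_{i0}\Big)\quad(j<k),\qquad \varphi_{\sigma,j}=2\psi^{1,r_2}_{j2}\quad(j\le k).$$

The next two theorems concern a fixed distribution of $(X,Y)$. They hold after a relabeling of the estimated components that depends only on $\mathcal D_0$ and that distribution.

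**Theorem 1** *Under (C1)–(C4), for every $s>0$ and $d\ge1$,*

$$\sqrt n(\hat\pi-\pi)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_\pi(X_i,Y_i)+o_P(1)\xrightarrow{D}N(0,\Sigma_\pi),\qquad\Sigma_\pi=\operatorname{Var}(\varphi_\pi).$$

**Theorem 2** *Suppose that (C1)–(C4) hold with $s>d/4$. Let $\beta=(\pi^T,\sigma_1^2,\dots,\sigma_k^2)^T$ and $\varphi=(\varphi_\pi^T,\varphi_\sigma^T)^T$. Then*

$$\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(X_i,Y_i)+o_P(1)\xrightarrow{D}N(0,\Sigma),\qquad\Sigma=\operatorname{Var}(\varphi).$$

To estimate the influence functions, replace $\pi$, $G^+$, $V$ and $\mu_r$ by $\hat\pi$, $\hat G^\dagger$, $\tilde V$ and $\tilde M$.

**Proposition 2** *Under the conditions of the respective theorems, the empirical second moments on $\mathcal D$ of the estimated influence functions are consistent for $\Sigma_\pi$ and $\Sigma$. These matrices are positive definite if at least one error distribution has infinite support.*

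Wald confidence regions are then asymptotically valid without a model for the errors.

### 2.3 The smoothness required for the variances

The threshold $d/4$ is familiar from variance estimation for a single regression (Wang et al. 2008; Shen et al. 2020; Aronow and Lopatto 2026). Those lower bounds are minimax statements, whereas Theorem 2 is pointwise. We adapt the moment-matching method of the first two papers to show that the obstruction is also pointwise.

**Theorem 3** *Let $s<d/4$ and let $X$ be uniform. Fix the proportions and functions $m_j^0$ satisfying (C2) and (C4). Consider the submodel*

$$m_j=m_j^0+U,\qquad\varepsilon_j\sim N(0,v),\qquad U\in C^s,\quad v>0,$$

*in which (C1)–(C4) hold. No estimator satisfies $\hat v-v=O_P(n^{-1/2})$ at every $(U,v)$.*

## 3 Examples

*Example 1* (Two components) Put $D=m_1-m_2$. The conditional variance and third central moment of $Y$ are

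$$\pi_1\sigma_1^2+\pi_2\sigma_2^2+\pi_1\pi_2D^2$$

and

$$\pi_1E\varepsilon_1^3+\pi_2E\varepsilon_2^3+3\pi_1\pi_2(\sigma_1^2-\sigma_2^2)D+\pi_1\pi_2(\pi_2-\pi_1)D^3 .$$

As $D(x)$ varies, these quantities trace an arc of an algebraic curve determined by the global parameters. The shape of such curves supplies the information that normality supplies in the usual model. If $D$ is constant, the arc collapses to a point.

*Example 2* (Crossing curves) Let $m_1(x)=x$, $m_2(x)=1-x$ and $\pi_1=1/2$, with identically distributed errors. Even for normal errors, Theorem 1 of Xiang and Yao (2018) does not apply, because the information is singular at $x=1/2$. Our Theorem 2 applies to every centered error distribution satisfying (C3), including skewed and discrete ones.

*Example 3* (Several covariates) Take Lipschitz curves, under the remaining conditions. The proportions are root-$n$ estimable in every dimension. The variances are root-$n$ estimable for $d\le3$, and are not root-$n$ estimable throughout the model for $d\ge5$.

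## 4 Discussion

Normality can be replaced by finite moments and non-parallel curves without losing the parametric rate. Parallel curves are covered by the normal theory of Xiang and Yao (2018), but by Proposition 1 they cannot be covered in model (1). For $k\ge3$, we do not claim that (C4) is the weakest possible condition.

The estimator is a theoretical construction. The number of moments is large and has not been optimized, Step B is a nonconvex problem, and we report no finite-sample study. We have not obtained uniform limits or the efficiency bound. The boundary case $s=d/4$ for the variances also remains open here.

## Appendix

### Technical conditions

(C1) The observations are independent draws from (1), with $k$ known. The covariate has a density on $[0,1]^d$ that is bounded above and away from zero.

(C2) For a known $s>0$, each $m_j$ belongs to the Hölder space $C^s$. That is, it has derivatives up to order $\lceil s\rceil-1$, and those of highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$.

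(C3) $E|\varepsilon_j|^{2\bar r}<\infty$ for every $j$.

(C4) The set $m([0,1]^d)$ is not thin.

Each $H_F$ is closed and invariant under permutations of the coordinates. A finite union of thin sets is thin. By continuity of $m$, (C4) implies that the image of any dense subset of the cube is not thin. With (C1), it also gives

$$P\{m(X)\notin H_F\}>0\quad\text{for every finite }F. \tag{4}$$

For formal series, $f=O(t^p)$ means that the coefficients of order below $p$ vanish. We write $O^*(b_n)$ for a term bounded by $b_n\log^Cn$, for some $C$, with probability tending to one. Such bounds are uniform over $x\in\hat{\mathcal X}$ when the term depends on $x$.

### Identification from finitely many moments

The first lemma is a zero estimate proved by the classical Wronskian method.

**Lemma 1** *Let $\lambda_1,\dots,\lambda_p$ be real-analytic on $\mathbb R^e$, $e\ge1$, with pairwise nonconstant differences. For each $j$, let $b_{j1},\dots,b_{jn_j}$ be linearly independent real-analytic functions, and put $q=\sum_jn_j$. If formal series $C_{jc}$ satisfy*

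$$\sum_{j,c}C_{jc}(t)\,b_{jc}(z)\,e^{t\lambda_j(z)}=O(t^{r+1})\quad\text{for every }z,$$

*then $C_{jc}=O(t^{r+1-\binom q2})$ for all $j,c$.*

*Proof* Finitely many points witness the linear independence and the nonconstant differences. Restricting to a polynomial curve through them, we may assume $e=1$. Define

$$P_{i,jc}(z,t)=e^{-t\lambda_j(z)}\partial_z^i\{b_{jc}(z)e^{t\lambda_j(z)}\},\qquad0\le i<q.$$

This is a polynomial in $t$ of degree at most $i$. Hence $\mathcal W_q=\det(P_{i,jc})$ has degree at most $\binom q2$ in $t$.

We show by induction on $q$ that $\mathcal W_q\not\equiv0$. This is clear for $q=1$. For the inductive step, omit one function and choose $z_0$ with $\mathcal W_{q-1}(z_0,\cdot)\not\equiv0$. Suppose $\mathcal W_q\equiv0$. Analytic functions with zero Wronskian are linearly dependent, so for each real $t$ the functions $b_{jc}e^{t\lambda_j}$ satisfy a nontrivial linear relation.

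When $\mathcal W_{q-1}(z_0,t)\ne0$, this relation is determined up to scale by its derivatives of orders $0,\dots,q-2$ at $z_0$. Its coefficients are proportional to $R_{jc}(t)e^{-t\lambda_j(z_0)}$, where the $R_{jc}$ are the signed maximal minors of $(P_{i,jc}(z_0,t))_{i\le q-2}$. These are polynomials, not all zero. Therefore, for all $z$ and $t$,

$$\sum_j\Big\{\sum_cR_{jc}(t)b_{jc}(z)\Big\}e^{t\{\lambda_j(z)-\lambda_j(z_0)\}}=0.$$

For $z$ outside a discrete set the exponents are distinct, so each term in braces vanishes identically in $t$. Linear independence of the $b_{jc}$ gives $R_{jc}=0$, a contradiction.

Now choose $z_1$ with $\mathcal W_q(z_1,\cdot)\not\equiv0$. Differentiate the assumed relation $0,\dots,q-1$ times at $z_1$. Cramer's rule gives $\mathcal W_q(z_1,t)C_{jc}(t)=O(t^{r+1})$. A nonzero polynomial of degree at most $\binom q2$ vanishes at zero to order at most $\binom q2$, which proves the lemma. □

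Every real algebraic set is a finite union of points and real-analytic submanifolds, each analytically diffeomorphic to an open cube and hence to some $\mathbb R^e$ (Bochnak et al. 1998, Proposition 2.9.10). We call these pieces *cells*.

**Lemma 2** *Fix $\theta,\theta'$ and $r>k(2k-1)$. For $u$ outside a thin set, the equality $M_r(u,\theta)=M_r(u',\theta')$ implies that, for some permutation $\varsigma$ and all $j$,*

$$u'_{\varsigma(j)}=u_j,\qquad\theta'_{\varsigma(j)l}=\theta_{jl}\quad\text{for }l\le r-k(2k-1).$$

*Proof* Decompose the algebraic set of solutions $(u,u')$ into cells. The cells on which some $u_i-u_j$, $i\ne j$, is constant project into a thin set.

On any other cell, group together those of the $2k$ coordinate functions that differ by constants. Each group contains at most one $u_j$. Choose one exponent from each group and absorb the constants into the coefficients. Lemma 1, with $b_{j1}=1$ and $q\le2k$, shows that the total coefficient of each group is $O(t^{r+1-k(2k-1)})$.

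The constant terms show that the group containing $u_j$ contains some $u'_i$. There are $k$ such groups, so each contains exactly one. Writing $u'_i=u_j+c$, we obtain

$$e^{\theta_j(t)}=e^{\theta_i'(t)+ct}+O(t^{r+1-k(2k-1)}).$$

Take logarithms. Since $\theta_{j1}=\theta'_{i1}=0$, we have $c=0$, and the other coefficients agree as claimed. □

**Lemma 3** *Fix formal series $f_j,g_j$ and integers $L\le J$ and $r\ge\kappa$. For $u$ outside a thin set, and for all real $a_{jl}$, the relation*

$$\sum_j\Big\{f_j(t)+g_j(t)\sum_{l=1}^La_{jl}t^l\Big\}e^{tu_j}=O(t^{r+1})$$

*implies that each term in braces is $O(t^{r+1-\kappa})$.*

*Proof* Decompose the algebraic set of solutions $(u,a)$ into cells, and discard those on which some $u_i-u_j$, $i\ne j$, is constant. On a remaining cell, choose a basis $b_{jc}$ for the span of the functions $1,a_{j1},\dots,a_{jL}$. The $j$th term in braces is $\sum_cC_{jc}(t)b_{jc}$ for some series $C_{jc}$. Apply Lemma 1 with $q\le k(J+1)$. □

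Taking $f_j=0$ and $g_j=e^{\theta_j}$ shows that $B_{L,r}(u,\theta)$ has full column rank outside a thin set whenever $r-\kappa\ge L$. Together with Lemma 2 and $\kappa\ge k(2k-1)$, this gives a finite $F_0$ such that

$$\{x:m(x)\notin H_{F_0}\}\subset\mathcal X_0. \tag{5}$$

*Proof of Proposition 1* For (i), two representations have the same conditional moments at almost every $x$. By (4), one such $x$ has $m(x)$ outside the thin set of Lemma 2. Apply that lemma with $r=k(2k-1)+2$.

For (ii), the combined distribution of components $i$ and $j$ is a fixed distribution shifted by $m_j(x)$. Center it and assign it to both components, adjusting their curves by constants. Every division of the weight $\pi_i+\pi_j$ between them gives the same law of $(X,Y)$. □

**Lemma 4** *There is a constant $C$, depending on the true distribution, such that every $\theta'$ with $\|\theta'\|_{\bar r}\le\|\theta\|_{\bar r}$ can be relabeled to satisfy*

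$$\|\theta'-\theta\|_{r_0}\le C\,\Phi(\theta';\mu_{\bar r}).$$

*Proof* The coefficient of $t^2$ in $M_r(u,\theta')$ is $\sum_je^{\theta'_{j0}}(\theta'_{j2}+u_j^2/2)$. Thus $u$ is bounded whenever $\theta'$ and $M_r(u,\theta')$ are bounded.

If the lemma fails, there is a sequence $\theta^n\to\theta^\infty$ for which $\Phi_n=\Phi(\theta^n;\mu_{\bar r})$ is of smaller order than the $\|\cdot\|_{r_0}$-distance from $\theta$ to every relabeling of $\theta^n$. In particular, $\Phi_n\to0$. Let $u^n(x)$ attain the minimum in the definition of $\Phi_n$. Along a diagonal subsequence, $u^n(x)\to u^\infty(x)$ on a countable dense set of $x$. On this set,

$$M_{\bar r}(u^\infty(x),\theta^\infty)=M_{\bar r}(m(x),\theta).$$

Apply Lemma 2. There are finitely many permutations, so one of them works on a subset $\mathcal Y$ whose image under $m$ is not thin. Relabel so that this permutation is the identity. Then

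$$u^n(x)\to m(x)\quad(x\in\mathcal Y),\qquad d_n:=\|\theta^n-\theta\|_{r_0}\to0,\qquad\Phi_n=o(d_n).$$

After removing points with thin image, we may also assume that $B_{1,r_0}(m(x),\theta)$ has full column rank on $\mathcal Y$. This matrix is the Jacobian of $M_{r_0}$ in $u$. Since

$$|M_{r_0}(u^n(x),\theta)-M_{r_0}(m(x),\theta)|\le\Phi_n+Cd_n,$$

the sequence $\{u^n(x)-m(x)\}/d_n$ is bounded for each $x\in\mathcal Y$. Along a further diagonal subsequence it converges to some $a(x)$.

Let $f_j^n$ be the truncation of $(e^{\theta_j^n}-e^{\theta_j})/d_n$ at degree $\bar r$. Its coefficient of $t$ is zero. The exponential and logarithm of truncated series are locally Lipschitz, so the part of $f^n$ of degree at most $r_0$ has norm bounded above and away from zero. Moreover,

$$\Big[\sum_jf_j^n(t)e^{tm_j(x)}\Big]_{\bar r}\longrightarrow-\Big[\sum_ja_j(x)\,t\,e^{\theta_j^\infty(t)+tm_j(x)}\Big]_{\bar r},\qquad x\in\mathcal Y. \tag{6}$$

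Let $\mathcal N$ be the space of polynomial vectors $f$ of degree at most $\bar r$ for which the left side of (6) vanishes for every $x\in\mathcal Y$. By Lemma 3, its elements are $O(t^{r_0+1})$. Subtract from $f^n$ its orthogonal projection on $\mathcal N$. This changes neither (6) nor the coefficients up to order $r_0$. It makes $f^n$ bounded, because finitely many $x\in\mathcal Y$ suffice to define $\mathcal N$.

Let $f$ be a subsequential limit. Lemma 3 applied to (6) gives, for some $x\in\mathcal Y$,

$$f_j(t)+a_j(x)\,t\,e^{\theta_j^\infty(t)}=O(t^{r_0+1})\quad\text{for all }j.$$

The coefficient of $t$ shows that $a_j(x)=0$. Hence $f=O(t^{r_0+1})$, contrary to the lower bound on its norm. □

### The initial estimator

To analyze local fits, extend the relevant subsample to an infinite independent sequence, and take the first required observations in each cube. The groups are then independent, and each is a sample from the conditional distribution in its cube. By Chernoff's bound, the extension is needed only with probability tending to zero.

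The population Gram matrices are uniformly positive definite by (C1). By Hoeffding's inequality, a fit is set to zero with probability at most $Ce^{-cT}$. Otherwise its weights are bounded by $C\log n/T$ and reproduce polynomials of degree less than $s$. The function $\mu_{\bar r}$ belongs to $C^s$, and the conditional variance of $[e^{tY}]_{\bar r}$ is bounded. Consequently, for either grid used above, a fit $\hat\mu$ in a cube of side $h$ satisfies

$$\sup_x|E\hat\mu(x)-\mu_{\bar r}(x)|\le Ch^s\log n,\qquad E\sup_x|\hat\mu(x)-\mu_{\bar r}(x)|^2\le C(h^{2s}+T^{-1})\log^2n, \tag{7}$$

where the suprema are over that cube.

**Lemma 5** *After relabeling, the following hold with probability tending to one:*

(i) $\|\tilde\theta-\theta\|_{r_1}\le\rho$;

(ii) *on $\hat{\mathcal X}$, we have $|\tilde m-m^*|\le\rho\log n$, and the least singular value of $B_{J,r_J}(m^*,\theta)$ is at least $1/(2\log n)$;*

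(iii) $\hat{\mathcal X}\subset\mathcal X_0$.

*Moreover, for an independent copy $X$, $P(X\in\mathcal X_0\setminus\hat{\mathcal X}\mid\mathcal D_0)\to0$ in probability.*

*Proof* By (7) and Markov's inequality, each fit in Step A has error at most $n^{-s/(2s+d)}\log^Cn$ throughout its cube with probability at least $3/4$. A majority of the fits has this property in every cube with probability tending to one. By (2), we may therefore work on the event

$$\sup_x|\hat\mu_{\bar r}(x)-\mu_{\bar r}(x)|\le\rho/\log n.$$

The true $\theta$ is then feasible in Step B. Thus $\|\tilde\theta\|_{\bar r}\le\|\theta\|_{\bar r}$ and $\Phi(\tilde\theta;\mu_{\bar r})\le2\rho/\log n$. Lemma 4 gives

$$\|\tilde\theta-\theta\|_{r_0}\le C\rho/\log n$$

after relabeling. For large $n$, the estimated classes equal the true classes.

Permuting the components of $\tilde\theta$ within a class changes neither $\mathcal S(x)$ nor this bound for orders up to $r_1$. We may therefore analyze $\mathcal S(x)$ with the displayed bound, and choose the final relabeling to preserve the order of the labels within each class. This proves (i).

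Every solution $u$ of $M_{r_0}(u,\theta)=\mu_{r_0}(x)$ is bounded uniformly in $x$, so $\operatorname{sort}(u)\in\mathcal S(x)$ for large $n$. In particular, $m^*(x)\in\mathcal S(x)$. The definition of $\hat{\mathcal X}$ and Lipschitz continuity of singular values give (ii).

For $x\in\hat{\mathcal X}$, any sorted solution $u^*$ lies within $\rho\log n$ of $m^*(x)$ and has the same value of $M_{r_J}(\cdot,\theta)$. Taylor's formula and (ii) give

$$0\ge\frac{|u^*-m^*(x)|}{2\log n}-C|u^*-m^*(x)|^2.$$

Thus $u^*=m^*(x)$ for large $n$, proving (iii).

Finally, fix $x\in\mathcal X_0$. Every $u$ contributing to $\mathcal S(x)$ satisfies $|M_{r_0}(u,\theta)-\mu_{r_0}(x)|\le2\rho$. Compactness and property (a) imply that $\mathcal S(x)$ shrinks to $m^*(x)$. Property (b) then shows that it lies within $C_x\rho$ of $m^*(x)$. Hence $x\in\hat{\mathcal X}$ on our event for all $n$ beyond a nonrandom $n_x$. Dominated convergence proves the last assertion. □

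### The updating steps

**Lemma 6** *Consider any update in Sects. 2.2.2 and 2.2.3, on a subsample of size $N$. Suppose its input satisfies $\|\theta'-\theta\|_r=O^*(\rho)$. Then $\hat G^\dagger\to G^+$ in probability, and*

$$\hat G^\dagger\mathbb P_N\tilde V^T\zeta=\mathbb P_N\psi^{L,r}+o_P(N^{-1/2}). \tag{8}$$

*For every coordinate vector $e_{jl}$ indexing a column of $A_{L,r}$ with $l\le r-\kappa$,*

$$e_{jl}^TG^+G=e_{jl}^T,\qquad e_{jl}^T(I-\hat G^\dagger\hat G)=O^*(\rho). \tag{9}$$

*Proof* Let $\nu\in\ker G$. For almost every $x\in\mathcal X_0$, the vector $A_{L,r}\nu$ belongs to the column space of $B_{L,r}$, both evaluated at $(m^*(x),\theta)$. Apply Lemma 3 with $g_j=e^{\theta_j}$ and $f_j=g_j\sum_l\nu_{jl}t^l$. By (4) and (5), some such $x$ has $m^*(x)$ outside the exceptional thin set. Dividing the conclusion by $g_j$ gives $\nu_{jl}=0$ for $l\le r-\kappa$. This proves the first part of (9).

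The matrix $B_{L,r}$ is obtained from $B_{J,r_J}$ by deleting columns and adding rows. Neither operation decreases the least singular value. Lemma 5 therefore gives

$$\sup_x|\tilde V(x)-1_{\hat{\mathcal X}}(x)V(x)|=O^*(\rho). \tag{10}$$

Both functions are bounded with probability tending to one. By the last assertion of Lemma 5, $\tilde V\to V$ in $L^2$, in probability. Conditioning on the earlier subsamples gives $\hat G\to G$ and

$$\mathbb P_N(\tilde V-V)^T\zeta=o_P(N^{-1/2}).$$

Let $\mathsf P$ be the orthogonal projection on $\ker G$. Since $V(X)\mathsf P=0$ almost surely, (10) gives $\hat G\mathsf P=O^*(\rho)$. Thus $\hat G$ has $\dim\ker G$ eigenvalues of order $O^*(\rho)$, while its other eigenvalues have positive limits. It follows that $\hat G^\dagger\to G^+$, and (8) follows.

With probability tending to one, the projection $\hat{\mathsf P}=I-\hat G^\dagger\hat G$ has the same rank as $\mathsf P$. For orthogonal projections of equal rank, in operator norm,

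$$\|\hat{\mathsf P}-\mathsf P\|=\|(I-\hat{\mathsf P})\mathsf P\|=\|\hat G^\dagger\hat G\mathsf P\|=O^*(\rho).$$

Since $\mathsf Pe_{jl}=0$, this proves the second part of (9). □

*Proof of Theorem 1* Write $\Delta_{jl}=\theta_{jl}-\theta^{(L)}_{jl}$. We prove by induction that, before step $L$,

$$\Delta_{jl}=O^*(\rho^l)\quad(1\le l\le L),\qquad\Delta_{jl}=O^*(\rho^L)\quad(l=0\text{ or }L<l\le r_L). \tag{11}$$

For $L=1$, this is Lemma 5. Assume (11), and for $x\in\hat{\mathcal X}$ put

$$p_j(t)=t\{m_j^*(x)-\tilde m_j(x)\}+\sum_{l=2}^L\Delta_{jl}t^l,\qquad q_j(t)=\Delta_{j0}+\sum_{l=L+1}^{r_L}\Delta_{jl}t^l.$$

Up to order $r_L$,

$$e^{\theta_j(t)+tm_j^*(x)}=e^{\theta_j^{(L)}(t)+t\tilde m_j(x)}e^{p_j(t)}e^{q_j(t)}.$$

For $l\ge1$, the coefficient of $t^l$ in $e^{p_j}$ is $O^*(\rho^l)$. Coefficientwise, we also have

$$e^{q_j}=1+q_j+O^*(\rho^{2L}),\qquad(e^{p_j}-1)(e^{q_j}-1)=O^*(\rho^{L+1}).$$

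Hence, for some numbers $a_{jl}(x)$,

$$e^{p_j}e^{q_j}=1+\sum_{l=1}^La_{jl}(x)t^l+q_j+O^*(\rho^{L+1}).$$

Let $\Delta$ collect the $\Delta_{jl}$ that index columns of $A_{L,r_L}$. Summing over $j$ yields

$$\mu_{r_L}(x)-\tilde M(x)=\tilde A(x)\Delta+\tilde B(x)a(x)+O^*(\rho^{L+1}).$$

Insert this in (3), using $\tilde V^T\tilde B=0$ and $\tilde V^T\tilde A=\tilde V^T\tilde V$. We obtain

$$\hat\Delta-\Delta=-(I-\hat G^\dagger\hat G)\Delta+\hat G^\dagger\mathbb P_N\tilde V^T\zeta+O^*(\rho^{L+1}).$$

Since $\Delta=O^*(\rho^L)$ and $r_{L+1}=r_L-\kappa$, Lemma 6 gives, for every updated coordinate,

$$\theta_{jl}^{(L+1)}-\theta_{jl}=\mathbb P_N\psi_{jl}^{L,r_L}+o_P(N^{-1/2})+O^*(\rho^{L+1}). \tag{12}$$

If $L<J$, then $n^{-1/2}\le\rho^{L+1}$ by (2). The right side of (12) is therefore $O^*(\rho^{L+1})$. The coordinates with $1\le l\le L$ are unchanged, so (11) holds at the next step.

If $L=J$, the last term of (12) is $o_P(n^{-1/2})$ by (2). Also $N/n\to1$, so the mean over $\mathcal D$ may be replaced by the full sample mean with error $o_P(n^{-1/2})$. The delta method and the central limit theorem complete the proof. □

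*Proof of Theorem 2* Here $J=2$, so $O^*(\rho^3)=o_P(n^{-1/2})$. By (11), $\|\theta^{(2)}-\theta\|_{r_2}=O^*(\rho^2)$. Use $(L,r)=(1,r_2)$, let $\Delta$ collect the corresponding coordinates of $\theta-\theta^{(2)}$, and put $w=m^*-\tilde m$. On $\hat{\mathcal X}$, expansion to second order gives

$$\mu_r-\tilde M=\tilde A\Delta+\tilde Bw+\tfrac12\sum_j\tilde D_{j2}w_j^2+O^*(\rho^3). \tag{13}$$

Since $\|\tilde B^+\|=O^*(1)$, the vector $\xi^*=\tilde B^+(\mu_r-\tilde M)$ equals $w+O^*(\rho^2)$. Hence $(\xi_j^*)^2=w_j^2+O^*(\rho^3)$.

Put $\eta^{(b)}=\tilde B^+(\hat\mu^{(b)}-\mu_r)$. Direct multiplication gives

$$Q_j=(\xi_j^*)^2+(\tilde B^+\zeta)_j(\xi_j^{(1)}+\xi_j^{(2)})-\eta_j^{(1)}\eta_j^{(2)}.$$

The first term cancels the quadratic term in (13) up to $O^*(\rho^3)$. We show that the other two are negligible after multiplication by $\tilde V^T\tilde D_{j2}$ and averaging over $\mathcal D$. Condition on $\mathcal D_0$ and $\mathcal D_1$, so that this multiplier is a fixed bounded function.

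The second term has mean zero given the covariates in $\mathcal D$ and the local fits. By (7), its average has second moment

$$O^*\{n^{-1}(\rho^2+h^{2s}+T^{-1})\}=o_P(n^{-1}).$$

For the third term, condition also on the covariates in $\mathcal D$. The two fits are independent, so (7) bounds the mean of its average by $O^*(h^{2s})$. This is $o_P(n^{-1/2})$, because $2s(1-\delta)/d>1/2$.

Let $N_c$ count the observations of $\mathcal D$ in cube $c$. Independence across cubes bounds the conditional variance by

$$O^*\Big\{(h^{2s}+T^{-1})^2\sum_c(N_c/N)^2\Big\}.$$

The sum has expectation $O(h^d+N^{-1})=O(n^{\delta-1})$. Since $\delta<1/2$, we have $h^{2s}=O(T^{-1})$. The variance is therefore $O^*(n^{-1-\delta})$.

We conclude that

$$\hat\Delta-\Delta=-(I-\hat G^\dagger\hat G)\Delta+\hat G^\dagger\mathbb P_N\tilde V^T\zeta+o_P(n^{-1/2}).$$

Now $r_2-\kappa=2$ and $\Delta=O^*(\rho^2)$. Lemma 6 gives

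$$\hat\sigma_j^2-\sigma_j^2=2\mathbb P_N\psi_{j2}^{1,r_2}+o_P(n^{-1/2}).$$

Combining this with Theorem 1 proves the joint limit. □

*Proof of Proposition 2* By Lemmas 5 and 6 and (10), the empirical mean squared difference between the estimated and true influence functions tends to zero in probability. Consistency follows from the law of large numbers.

For positive definiteness, regard $\beta$ as a function of $\theta$ through $\pi_j=e^{\theta_{j0}}/\sum_ie^{\theta_{i0}}$ and $\sigma_j^2=2\theta_{j2}$. A linear combination $c^T\varphi$ has the form $\omega(X)^T\zeta$. The identities $V^TB=0$, $E(V^TA)=G$ and (9) give

$$E\{\omega(X)^TD_{jl}(m^*(X),\theta)\}=\frac{\partial(c^T\beta)}{\partial\theta_{jl}},\qquad l=0,2.$$

If some error has infinite support, no nonconstant polynomial in $Y$ has conditional variance zero. Thus $\operatorname{Var}(c^T\varphi)=0$ forces all coordinates of $\omega$ except the zeroth to vanish almost surely. The displayed derivatives are then $0$ for $l=2$ and $\pi_jE\omega_0(X)$ for $l=0$.

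The latter derivatives sum to zero, because $\beta$ is unchanged when a constant is added to all $\theta_{j0}$. All the derivatives therefore vanish, and $c=0$. The same argument applies to $\varphi_\pi$ for every $J$. □

*Proof of Theorem 3* Suppose such an estimator exists. For an integer $K$, let $\mathcal F_K$ be the set of $(U,v)$ satisfying

$$P_{U,v}(|\hat v-v|>Kn^{-1/2})\le1/4\quad\text{for all }n\ge K.$$

For fixed $n$, the sample distribution is continuous in total variation, so this probability is lower semicontinuous in $(U,v)$. The sets $\mathcal F_K$ are therefore closed, and they cover $C^s\times(0,\infty)$. By Baire's theorem, one of them contains a ball around some $(U_0,v_0)$.

Choose $c>0$ with $(1+c)s/d<1/4$, and put

$$h=n^{-(1+c)/d},\qquad\epsilon^2=3Kn^{-1/2}.$$

Let $\chi$ be smooth and compactly supported, with $\sum_{z\in\mathbb Z^d}\chi(x-z)^2=1$. Choose an integer $p$ with $(p+1)/4>1+c$. Let the $W_z$ be independent copies of a bounded variable whose first $p$ moments are standard normal; Gauss–Hermite quadrature supplies one. Consider the random parameter

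$$U=U_0+\epsilon\sum_zW_z\chi(\,\cdot/h-z),\qquad v=v_0-\epsilon^2.$$

Since $\|U-U_0\|_{C^s}\le C\epsilon h^{-s}\to0$, it lies in the ball for large $n$. We show that the resulting mixture of sample distributions approaches $P_{U_0,v_0}$ in total variation. It suffices to do so when the labels $Z_i$ are also observed. We can then subtract $m^0_{Z_i}(X_i)+U_0(X_i)$ from each response.

First take the $W_z$ to be standard normal. Given the covariates, the adjusted responses have distribution $N(0,v_0I+\epsilon^2\Gamma)$. Here $\Gamma$ has zero diagonal, $\Gamma+I$ is positive semidefinite, and

$$|\Gamma_{il}|\le1\{|X_i-X_l|\le Ch\}.$$

The Kullback–Leibler divergence of this distribution from $N(0,v_0I)$ is at most $C\epsilon^4\sum_{i,l}\Gamma_{il}^2$. Its expectation is $O(\epsilon^4n^2h^d)=O(n^{-c})$.

Now replace the normal variables by the bounded ones, one at a time. Let $N_z$ count the covariates in the support of $\chi(\cdot/h-z)$. Taylor's formula in $L^1$ for translates of a normal density, together with the matching moments, bounds the change in conditional total variation by $C(\epsilon^2N_z)^{(p+1)/2}$. Since $nh^d\le1$, its expectation is $O(\epsilon^{p+1})$. There are $O(h^{-d})$ relevant indices, and $h^{-d}\epsilon^{p+1}\to0$.

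The total variation distance therefore tends to zero. However, the events

$$\{|\hat v-v_0|\le Kn^{-1/2}\}\quad\text{and}\quad\{|\hat v-v_0+\epsilon^2|\le Kn^{-1/2}\}$$

are disjoint, and each has probability at least $3/4$ under its respective distribution. This is a contradiction. □
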